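# A Counting Proof of the Path-Matching Constraints for the Split Delivery Vehicle Routing Problem with Time Windows

Claude

*Autonomous unpublished manuscript*

**Abstract**

The path-matching constraints of Bianchessi and Irnich are cutting planes for the Split Delivery Vehicle Routing Problem with Time Windows (SDVRPTW). They exclude configurations in which the paths entering a customer cannot be paired feasibly with the paths leaving it. The original validity proof treats two cases and compares the matching numbers of five compatibility matrices. We replace it with one count: after the entering paths of a single matching are set aside, each remaining path that contributes positively needs a vehicle of its own. The proof is self-contained. Like the original proof, it requires that no two of the paths use the same customer-to-customer arc at the central customer. This condition is left implicit in the original definition, and we show by example that the theorem is false without it.

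*Key words:* Vehicle routing, split delivery, time windows, valid inequalities, bipartite matching

## 1. Introduction

In the *Split Delivery Vehicle Routing Problem* (Dror and Trudeau, 1989), several vehicles may share the demand of one customer. Aggregated arc flows then no longer determine the routes, because they do not tell how a vehicle continues after arriving at a shared customer. In the variant with time windows (SDVRPTW), every way of pairing arrivals with departures may violate a time window or the vehicle capacity.

For problems with one visit per customer, forbidden sequences can be cut off by infeasible-path constraints (Ascheuer *et al.*, 2000). Ropke *et al.* (2007) combined several infeasible paths into fork constraints. Bianchessi and Irnich (2016, 2019) carried infeasible-path constraints over to the SDVRPTW and generalized them to *path-matching constraints*, which they used in a branch-and-cut algorithm. Later exact approaches include the compact formulations of Munari and Savelsbergh (2022) and the route formulations of Balster *et al.* (2023). The only validity proof for path-matching constraints that we know is that of Bianchessi and Irnich (2016, Theorem 3.8). All our references to their statements and proofs concern this discussion paper, which we have not compared with the journal version.

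In this paper, we give a shorter proof. Two observations are taken from the original: each path contributes at most 1 to the constraint, and the routes through a customer pair entering paths with leaving paths. The original proof builds a second system of paths from the solution and transfers a matching from it through a chain of submatrices. We assign routes directly to the given paths and count them.

We obtain the same inequality, for paths of any length, with or without depot arcs, and for all three types of infeasibility (time, load, and cycles). One hypothesis has to be made explicit: two paths must not share a customer-to-customer arc at the central customer. The original proof uses this, and the original separation procedure guarantees it. The printed definition does not state it, and without it the inequality can fail (Example 3.5).

Section 2 fixes the problem and the assumptions. Section 3 contains the proof. Section 4 compares it with the original one and relates the constraints to fork constraints. Section 5 concludes.

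## 2. Problem Definition

Let $G=(V,A)$ be a directed graph with $V=N\cup\{0,n+1\}$, where $N=\{1,\dots,n\}$ is the set of customers. Vertices $0$ and $n+1$ are copies of the depot. No arc enters $0$ or leaves $n+1$. An arc with both ends in $N$ is a *customer arc*. We are given travel times $t_{gh}$, time windows $[e_v,l_v]$, customer demands $d_v>0$, and a fleet of vehicles of capacity $Q$. As in Bianchessi and Irnich (2016), the time windows are reduced so that

$$e_0+t_{0v}\le e_v\quad\text{and}\quad l_v+t_{v,n+1}\le l_{n+1}\qquad v\in N.\tag{1}$$

A *schedule* for a path $(v_0,\dots,v_\ell)$ consists of times $T_m\in[e_{v_m},l_{v_m}]$, $0\le m\le\ell$, with $T_{m-1}+t_{v_{m-1}v_m}\le T_m$ for $m\ge1$. A *route* is a path from $0$ to $n+1$ with a schedule and with nonnegative delivery quantities of total at most $Q$. A *feasible solution* is a family of routes, at most one per vehicle, that meets all demands. The SDVRPTW asks for a feasible solution of minimum travel cost.

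Put $\alpha=1$ if $Q$ and all demands are integers, and $\alpha=0$ otherwise. We consider feasible solutions with the following properties:

**Property 1.** No customer arc is used twice (Gendreau *et al.*, 2006).

**Property 2.** No route visits a customer twice (Desaulniers, 2010).

**Property 3.** Every visit to a customer delivers at least $\alpha$ (Archetti *et al.*, 2006, 2011).

The cited papers justify these restrictions for optimization under the triangle inequality. Here they only serve to define the polyhedron. For a solution, let $x_{gh}$ be the number of traversals of arc $(g,h)$ and $z_v$ the number of visits to customer $v$. Let $\mathcal P$ be the convex hull of the vectors $(x,z)$ of feasible solutions with Properties 1–3. Bianchessi and Irnich impose these properties and further ones, so an inequality valid for $\mathcal P$ is valid for their polyhedron.

## 3. Path-Matching Constraints

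Section 3.1 recalls the definitions of Bianchessi and Irnich (2016, Section 3.3.7). Section 3.2 proves validity, and Section 3.3 explains the hypothesis on the central arcs.

### 3.1. Preliminaries

Fix a customer $i$. An *in-path* ends at $i$ and an *out-path* starts at $i$. Both have at least one arc and no repeated vertex. For such a path $P$, let $A_N(P)$ be its set of customer arcs and $V^{int}(P)\subseteq N$ its set of internal vertices. Put $\delta(P)=1$ if $P$ contains a depot vertex, and $\delta(P)=0$ otherwise.

The paths $(0,i)$ and $(i,n+1)$ are *short*, and all other in- and out-paths are *proper*. The arc of a proper path that is incident with $i$ is its *central arc*. It is always a customer arc.

**Definition 3.1.** *An in-path $I$ and an out-path $O$ are* compatible *if their concatenation $(I,O)$*

*(a) has two different end vertices,*

*(b) has a schedule, and*

*(c) satisfies $\displaystyle\ \alpha\big(1-\delta(I)\big)+\sum_{v\in V^{int}(I)}d_v+\alpha+\sum_{v\in V^{int}(O)}d_v+\alpha\big(1-\delta(O)\big)\le Q$.*

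**Definition 3.2.** *A* stretched star *at $i$ is a family $S$ of paths such that:*

*(i) $S$ consists of $p\ge1$ in-paths and $p$ out-paths;*

*(ii) no two members have a common internal vertex;*

*(iii) each concatenation of an in-path and an out-path has distinct vertices, except that its two ends may coincide;*

*(iv) a short in-path is compatible with all out-paths of $S$, and a short out-path with all in-paths of $S$;*

*(v) $S$ does not contain both a short in-path and a short out-path.*

*The star has* distinct central arcs *if no two proper members have the same central arc.*

A short path may occur several times in $S$, and its copies count as different members. Let $B$ be the bipartite graph on $S$ whose edges are the compatible pairs, and let $n_M$ be the size of a maximum matching in $B$. The star is *infeasible* if $n_M<p$. With $n_D=\sum_{P\in S}\delta(P)$, the *path-matching constraint* of $S$ is

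$$\sum_{P\in S}\Bigg(\sum_{(g,h)\in A_N(P)}x_{gh}-\sum_{v\in V^{int}(P)}z_v\Bigg)-z_i\le n_M-n_D.\tag{2}$$

### 3.2. Validity

Every path has one more arc than it has internal vertices, so $|A_N(P)|+\delta(P)=|V^{int}(P)|+1$. Hence

$$
\begin{aligned}
y(P)&:=\delta(P)+\sum_{(g,h)\in A_N(P)}x_{gh}-\sum_{v\in V^{int}(P)}z_v\\
&\phantom{:}=1-\sum_{(g,h)\in A_N(P)}(1-x_{gh})-\sum_{v\in V^{int}(P)}(z_v-1),
\end{aligned}\tag{3}
$$

and constraint (2) reads $\sum_{P\in S}y(P)\le n_M+z_i$.

Fix a feasible solution with Properties 1–3. The terms $1-x_{gh}$ and $z_v-1$ in (3) are nonnegative integers, by Property 1 and because demands are positive. Call $P$ *tight* if all these terms vanish, that is, if each of its customer arcs is used once and each of its internal vertices is visited once. Then

$$y(P)=1\ \text{ if $P$ is tight},\qquad y(P)\le0\ \text{ otherwise}.\tag{4}$$

For a tight proper path $P$, let $r(P)$ be the unique route that uses its central arc. This is one of the $z_i$ routes through $i$.

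**Lemma 3.3.** *Let two tight proper paths with different central arcs have the same route $r$. Then one is an in-path, the other is an out-path, and they are compatible.*

*Proof.* By Property 2, $r$ enters $i$ once and leaves it once. So the paths are an in-path $I$ and an out-path $O$. Follow each of them outward from its central arc. Whenever we reach an internal vertex along an arc of $r$, route $r$ is the only visitor of that vertex. The next arc of the path, if it is a customer arc, is used by some route and therefore by $r$. Thus the customers of $(I,O)$ are consecutive on $r$, in the same order. We check Definition 3.1.

(a) If the two ends coincided, they would be a customer visited twice by $r$.

(b) Keep the times of $r$ at the customers. Use time $e_0$ at $0$ and time $l_{n+1}$ at $n+1$ if these vertices occur. By (1), this is a schedule.

(c) Route $r$ delivers the whole demand of each internal vertex of $I$ and of $O$. It delivers at least $\alpha$ to $i$ and to each end of $(I,O)$ that is a customer. These customers are distinct, and $r$ delivers at most $Q$ in total. □

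**Theorem 3.4** (Bianchessi and Irnich, 2016, Theorem 3.8). *For every stretched star with distinct central arcs, infeasible or not, the path-matching constraint (2) is valid for $\mathcal P$.*

*Proof.* By (4), it suffices to show that at most $n_M+z_i$ members of $S$ are tight in the fixed solution. By (v), we may assume that all short members are in-paths. Otherwise, exchange the words "in" and "out" below.

Pair two tight proper members whenever they have the same route. By Lemma 3.3, these pairs form a matching in $B$. Extend it to the short in-paths, one at a time. This is possible because, as long as an in-path is unmatched, some out-path is unmatched by (i), and a short in-path is compatible with it by (iv).

Now set aside the matched in-paths, of which there are at most $n_M$. The remaining tight members are proper, and no two of them have the same route. So there are at most $z_i$ of them. □

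### 3.3. Distinct Central Arcs

Conditions (i)–(v) alone allow a one-arc path $(h,i)$ to be the last arc of another in-path. The following example shows that such stars must be excluded.

**Example 3.5.** Take five customers with unit demands, three vehicles of capacity $3$, and unit travel times and costs. The depot window is $[0,10]$. Customer 1 has window $[1,1]$, customer 3 has window $[1,3]$, and customers 2, 4, and 5 have window $[2,2]$.

At $i=3$, take the in-paths $(2,3)$ and $(1,2,3)$ and the out-paths $(3,4)$ and $(3,5)$. Conditions (i)–(v) hold. A vehicle that serves 2 and then 3 cannot reach 4 or 5 before time 4, so no pair is compatible. Hence the star is infeasible, $n_M=n_D=0$, and (2) becomes

$$x_{23}+(x_{12}+x_{23}-z_2)+x_{34}+x_{35}-z_3\le0.$$

The routes $(0,1,2,3,6)$, $(0,4,6)$, and $(0,5,6)$ form a feasible solution with all the properties required here and by Bianchessi and Irnich. For this solution, the left-hand side equals $1$.

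The example concerns only the wording of the definition. The original proof relies on distinct central arcs for the one-to-one correspondences behind its equations (15a) and (15b). The original separation procedure starts from different arcs at $i$ and duplicates only depot arcs, so Theorem 3.4 covers every constraint it generates.

The count also gives a valid inequality for an arbitrary stretched star. Select one proper member for each central arc that occurs, and let $q$ be the number of unselected proper members. Set these $q$ members aside as well, and form the initial pairs among the selected members only. The proof of Theorem 3.4 then yields (2) with right-hand side $n_M-n_D+q$. Example 3.5 attains this bound with $q=1$.

## 4. Comparison with Earlier Work

### 4.1. The Original Proof

Bianchessi and Irnich first treat stars of single arcs and then general stars. In the general case, they construct the largest star contained in the solution and identify depot-reduced versions of the given paths with subpaths of its members. They then form the compatibility matrices of both stars and three submatrices. The matching numbers are compared by deleting rows and columns and by using that compatibility passes to subpaths.

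Of this argument, we retain observation (4), which is their bound on the terms (17a) and (17b). The map $P\mapsto r(P)$ makes the second star unnecessary, and with it the submatrices and their comparison. The length of the paths plays no role in the count, so there is only one case. Time windows and capacity enter only in Lemma 3.3, where the required schedule and load bound are read off an existing route.

### 4.2. Fork Constraints

Lemma 3.3 also shows which part of a path-matching constraint does the cutting. For this purpose only, we use the theorem of Kőnig (1931): a bipartite graph whose maximum matchings have size $m$ has a set of $m$ vertices that meets every edge. A set meeting every edge is called a *vertex cover*.

**Proposition 4.1.** *Let $S$ be an infeasible stretched star with distinct central arcs, and let $C$ be a vertex cover of $B$ with $|C|=n_M$. Then*

$$\sum_{P\in S\setminus C}y(P)\le z_i\tag{5}$$

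*is valid for $\mathcal P$, and (2) is the sum of (5) and the inequalities $y(P)\le1$ for $P\in C$.*

*Proof.* Since $|C|<p$, each side of $B$ has a vertex outside $C$. By (iv), every short member therefore lies in $C$. So $S\setminus C$ consists of proper paths and contains no compatible pair. By Lemma 3.3, its tight members have pairwise different routes, and (5) follows from (4). The last assertion follows from $|C|=n_M$. □

By (3), the inequalities $y(P)\le1$ follow from the bounds $x_{gh}\le1$ on customer arcs and $z_v\ge1$. Hence any point that satisfies these bounds and violates (2) violates (5) by at least as much. If all paths are single arcs and $z_i=1$, then (5) has the form of a fork constraint (Ropke *et al.*, 2007) whose middle path is the single vertex $i$.

**Example 4.2.** The first star in Example 3.9 of Bianchessi and Irnich (2016) has in-paths $(1,3)$ and $(2,3)$ and out-paths $(3,4)$ and $(3,5)$. The compatible pairs are the two that contain $(2,3)$. With $C=\{(2,3)\}$, inequality (5) is $x_{13}+x_{34}+x_{35}\le z_3$. Adding $x_{23}\le1$ gives the path-matching constraint $x_{13}+x_{23}+x_{34}+x_{35}-z_3\le1$.

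## 5. Conclusions

For stretched stars with distinct central arcs, the validity of the path-matching constraints rests on one fact: two tight paths that share a route are compatible. Once at most $n_M$ paths are set aside, the remaining tight paths belong to different routes through the central customer, and this is the constraint. The hypothesis on central arcs cannot be dropped, and it holds for all cuts separated by Bianchessi and Irnich. We have not tested whether separating the inequalities (5) directly improves their algorithm.
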